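\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{\LARGE\bf Throughput and Asymptotic Delay Optimality at Almost Every Bandwidth for Heterogeneous Users on Independent Multi-Rate Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink scheduling with $n$ users and about $\gamma n$ channels, and ask how fast the steady-state probability that some packet exceeds its delay threshold can decay with $n$. This optimal rate-function is known for identical users and ON-OFF channels that are independent over time. We allow finitely many user classes with different thresholds, finite-state Markov arrivals, and finite-state multi-rate Markov channels. Links are independent, their states are observed, and all statistics are known. For all but countably many $\gamma$, and at every load, we prove that the optimal rate-function exists and express it as a limit of finite max-min formulas. We attain it with a policy that is throughput-optimal for every $n$ and takes $O(n^2)$ time per slot after an offline computation. For identical users on ON-OFF Markov channels, a standard continuity condition on the arrivals gives a closed form. We deduce that, for every two-state ON-OFF channel with memory and positive transition probabilities, there is traffic for which all Oldest Packets First policies are strictly suboptimal. This also disproves a published upper bound for time-correlated channels.
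\end{abstract}

\section{Introduction}\label{sec:intro}

An OFDM base station must divide many sub-bands among many users in every time-slot. A good scheduler should support all feasible traffic, make late packets very rare, and decide quickly. A useful measure of the second goal is the \emph{delay rate-function}: the exponential rate at which the probability of a late packet decays as the numbers of users and channels grow together. Real channels have several rates and have memory, and real users differ in their traffic, channel quality and delay requirements. This paper asks: \emph{what is the best rate-function in such a system, and can a fast, throughput-optimal policy attain it?}

We first review what is known. Bodas, Shakkottai, Ying and Srikant \cite{bodas09} studied this regime for queue lengths. Sharma and Lin \cite{sharma11} turned to delay, and found the optimal rate-function for identical users and i.i.d.\ ON-OFF channels under a continuity condition on the arrivals. Ji, Gupta, Lin and Shroff \cite{ji14}, whose paper is our starting point, removed that condition. They proved that every Oldest Packets First (OPF) policy is rate-function optimal, and combined OPF with MaxWeight to obtain throughput optimality at complexity $O(n^{2.5}\log n)$. A greedy $O(n^2)$ policy loses at most one slot in the threshold \cite{ji15}. The conclusion of \cite{ji14} poses the case of multi-rate, time-correlated channels and heterogeneous users with different delay requirements, and suggests looking for a nontrivial lower bound if optimality is out of reach.

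Parts of that problem have been studied separately. For multi-rate channels without memory, \cite{bodas11,bodas13} give policies with a positive queue-length rate-function. For ON-OFF channels with memory, Qian, Ji, Srinivasan and Shroff \cite{qian16} bound the rate-function of OPF from below. They also state an upper bound for all policies, and conclude that OPF is optimal for non-negatively correlated channels with geometric OFF periods. We will see that this upper bound and this conclusion do not hold. To our knowledge, the optimal delay rate-function has not been determined for multi-rate channels or for heterogeneous users.

Two obstacles stand in the way. When channels have memory, outages can be partly predicted, so it matters which users are left waiting. When channels have several rates, a server given to a short queue is partly wasted, so age is not the only sensible priority and a stable system may almost never be empty. We overcome both for independent, observed, finite-state Markov links, finite-state Markov arrivals, and finitely many user classes with known statistics. Let $\gamma$ be the number of channels per user.

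First, we prove an upper bound on the rate-function of every policy (Theorem~\ref{thm:ub}). The channel of a class enters it only through its peak rate and two sequences of outage exponents.

Second, we construct a policy that meets this bound for all but countably many $\gamma$, with no restriction on the load (Theorem~\ref{thm:main}). It is throughput-optimal for every $n$ and takes $O(n^2)$ time per slot, using a table computed offline. At an exceptional $\gamma$, any positive fraction of extra channels is enough for it to meet the bound.

Third, we give closed-form bounds for the whole model (Theorem~\ref{thm:edf}). For identical users, ON-OFF Markov channels and $\gamma=1$, they coincide under the continuity condition of \cite{sharma11}. The optimal policy is then simple: it empties the queues of the few users whose channel states are unusual, and serves the others oldest first (Corollary~\ref{cor:onoff}).

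Finally, we show that the first of these two steps cannot be omitted. For every two-state ON-OFF Markov channel with memory and positive transition probabilities, OPF is strictly suboptimal for some i.i.d.\ traffic (Theorem~\ref{thm:opf}).

Several ingredients are borrowed. Following a traffic burst by a single-user outage is the converse argument of \cite{sharma11,ji14}, and combining a delay policy with MaxWeight follows \cite{ji14}. Scheduling on peak-rate links only is used in \cite{bodas13}. We also use the tree formula of Freidlin and Wentzell \cite{fw}, the random-map coupling of Propp and Wilson \cite{propp}, and the busy-period argument of many-sources asymptotics \cite{botvich}.

\section{System Model}\label{sec:model}

There are $n$ users and $m$ channels, also called servers, with $m/n\to\gamma\in(0,\infty)$. Each user has an infinite FIFO queue. The users form $K$ classes. Class $k$ has $n_k$ users, with $n_k/n\to\alpha_k>0$, and an integer delay threshold $b_k\ge0$. We write $k(i)$ for the class of user $i$ and $\bar b=\max_k b_k$. Constants and asymptotic notation may depend on the parameters of the model, which are fixed as $n$ grows.

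Time-slots are numbered $t=1,2,\dots$, and the system starts empty. User $i$ receives a batch of $A_i(t)$ packets at the start of slot $t$. Each server $j$ is then given to at most one user $i$, and removes up to $C_{ij}(t)$ of its packets. A user may receive several servers. A packet that arrives in slot $t_0$ has delay $t-t_0$ in slot $t$, and $W_i(t)$ is the largest delay in queue $i$ before service.

\begin{assumption}\label{ass:arr}
For a user of class $k$, $A_i(t)$ is a stationary, irreducible, aperiodic Markov chain on a set $\A_k\subseteq\{0,\dots,L\}$, with transition matrix $\Gamma_k$ and positive mean.
\end{assumption}

\begin{assumption}\label{ass:ch}
For a user $i$ of class $k$, each link $(i,j)$ has a state $X_{ij}(t)$. It is a stationary, irreducible, aperiodic Markov chain on a finite set, whose law depends only on $k$ and whose stationary distribution is $\pi_k$. The rate is $C_{ij}(t)=r_k(X_{ij}(t))$, where $r_k$ takes non-negative integer values and has maximum $R_k\ge1$. All link and arrival processes are mutually independent.
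\end{assumption}

A link is \emph{OFF} when its rate is $0$, and is a \emph{peak link} when its rate is $R_k$. A policy may use the current and past arrivals and link states, the model parameters, and independent random choices. In complexity bounds, an arithmetic operation or a draw from a fixed distribution takes unit time.

For non-negative random variables $Y(t)$, let $\avg{Y}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Ex Y(t)$. The \emph{delay-violation probability} of a policy is
\[
P_n=\avg{\one\{W_i(t)>b_{k(i)}\text{ for some }i\}}.
\]
For an ergodic system this is the steady-state probability used in \cite{ji14}. The \emph{optimal rate-function} is
\[
I^*=\lim_{n\to\infty}\frac{-1}{n}\log\inf_{\text{policies}}P_n\in[0,\infty],
\]
provided that the limit exists.

Throughput is considered for fixed $n$ and $m$. The optimal throughput region $\Lambda^*$ consists of the vectors dominated by the mean service rates of some rule that assigns servers at random according to the current link states \cite{andrews04}, \cite[Appendix A]{ji14}. We call a policy \emph{throughput-optimal} if it is stable for all independent, finite-state, irreducible, aperiodic arrival chains whose rate vector is strictly inside $\Lambda^*$. These need not be the chains for which the policy was designed. Stability means that the Markov chain of queue lengths, arrivals, link states and policy memory reaches a finite set of positive recurrent states with probability one.

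\section{An Upper Bound on the Rate-Function}\label{sec:ub}

\subsection{Two Outage Exponents}

Let $h_{k,c}(s)$ be the probability that a class-$k$ link now in state $s$ is OFF in each of the next $c$ slots, with $h_{k,0}=1$. Define
\begin{equation}\label{eq:J}
\hat J_k(c)=-\log\sum_s\pi_k(s)h_{k,c}(s),\qquad
J_k(c)=-\sum_s\pi_k(s)\log h_{k,c}(s).
\end{equation}
Both lie in $[0,\infty]$ and are non-decreasing in $c$. They are the annealed and quenched exponents of an outage. A user chosen in advance loses all its links for $c$ slots with probability $e^{-m\hat J_k(c)}$. If its link states are known to occur in the proportions $\pi_k$, that probability is $e^{-mJ_k(c)}$. Jensen's inequality gives $J_k\ge\hat J_k$, and the two agree for channels without memory. We put
\[
I_F=\min_k\hat J_k(b_k+1).
\]
This is the exponent, per server, of an outage that covers the whole lifetime of a fresh packet.

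\subsection{A Channel-Free System}

The \emph{ideal system} has the same users and arrivals, but no channels. Let $U=L(\bar b+1)$. In each slot a \emph{plan} chooses $u_i(t)\in\{0,\dots,U\}$ for every user, as a function of the arrivals so far and of a random seed independent of the arrivals. Up to $u_i(t)R_{k(i)}$ packets then leave queue $i$, oldest first. The \emph{slack} of a class-$k$ packet is $b_k$ minus its delay. Packets that remain with slack $0$ are discarded at the end of the slot. Hence a queue holds at most $U$ packets, and $u_i=U$ empties it.

Let $\kappa(t)$ be the minimum of $J_k(c)$ over the packets that remain after service and before discarding, where $k$ and $c$ are the class and slack of the packet. Set $\kappa(t)=\infty$ if none remains. For a capacity $\beta>0$, define
\begin{equation}\label{eq:cost}
\varphi_\beta(t)=\begin{cases}1,&\text{if }\sum_iu_i(t)>\beta n,\\ e^{-n\beta\kappa(t)},&\text{otherwise,}\end{cases}
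\qquad g_n(\beta)=\inf_{\text{plans}}\avg{\varphi_\beta}.
\end{equation}
A plan has \emph{finite memory} if it is run by a randomized finite-state machine that reads the arrivals.

The exponent of $g_n$ is given by the following finite problem, in which each class is divided into $B$ equal blocks. A \emph{type} is a triple $(k,a,q)$. Here $k$ is a class, $a\in\A_k$ is the latest batch size, and $q\in\{0,\dots,L\}^{b_k+1}$ lists the numbers of packets with delays $0,\dots,b_k$. Let $\X$ be the set of types, $k(y)$ the class of type $y$, and $\kappa(y)$ the above minimum taken over the packets of $y$. A user of type $y=(k,a,q)$ after service has type $x=(k,a',(a',q_0,\dots,q_{b_k-1}))$ before the next service with probability $p(y,x)=\Gamma_k(a,a')$. All other entries of $p$ are zero. Fix in each class a \emph{default type} with an empty queue.

A \emph{state} is a vector $w$ of non-negative integers, indexed by $\X$, whose entries in each class sum to at most $B$. It stands for $w_x$ blocks of type $x$, completed to $B$ blocks per class by blocks of the default type. An \emph{action} gives each block a number $u\in\{0,\dots,U\}$ of servers per user. Let $z_y$ be the resulting number of blocks of type $y$ after service. The \emph{load} is the sum of $\alpha_ku/B$ over the blocks. We set $\ell_\beta=0$ if the load exceeds $\beta$, and $\ell_\beta=\beta\min_{y:z_y>0}\kappa(y)$ otherwise. The cost of moving from $z$ to a state $w'$ is
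\begin{equation}\label{eq:H}
H(z,w')=\inf_\psi\sum_{y,x}\frac{\alpha_{k(y)}}{B}\,\psi(y,x)\log\frac{\psi(y,x)}{z_y\,p(y,x)},
\end{equation}
where $\psi\ge0$ satisfies $\sum_x\psi(y,x)=z_y$ and $w'_x\le\sum_y\psi(y,x)<w'_x+1$. We use the usual conventions for relative entropy, and $\inf\emptyset=\infty$.

A \emph{table} $f$ assigns an action to each state. It defines a directed graph on the states, with an edge $w\to w'$ of length $H(z(w,f(w)),w')$ whenever this is finite. A \emph{closed class} $\C$ is a strongly connected component that no edge leaves. For $w\in\C$, let $\T(w)$ be the least total length of a spanning tree of $\C$ directed toward $w$. Define
\begin{equation}\label{eq:V}
V_B(\beta)=\max_{f,\C}\ \min_{w\in\C}\Big\{\T(w)-\min_{w'\in\C}\T(w')+\ell_\beta(w,f(w))\Big\},\qquad
V(\beta)=\limsup_{B\to\infty}V_B(\beta).
\end{equation}
The function $V$ takes values in $[0,\infty]$, is non-decreasing, and does not depend on $n$ or $\gamma$. Its one-sided limits $V(\beta-)$ and $V(\beta+)$ therefore agree outside a countable set.

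\begin{proposition}\label{pro:ideal}
Under Assumption~\ref{ass:arr}, for every $\beta>0$,
\begin{equation}\label{eq:ideal}
V(\beta-)\le\liminf_{n\to\infty}\frac{-1}{n}\log g_n(\beta)\le\limsup_{n\to\infty}\frac{-1}{n}\log g_n(\beta)\le V(\beta+).
\end{equation}
Further, there is a constant $M_0$ such that the following hold whenever $\theta\ge1$ and $\delta>M_0\sqrt{\theta/B}$.
\begin{enumerate}
\item There is a finite-memory plan with $\liminf_n\frac{-1}{n}\log\avg{\varphi_{\beta+\delta}}\ge\min\{V_B(\beta),\theta\}$. In each slot it uses $O(n)$ operations and one lookup in a table that does not depend on $n$.
\item We have $\min\{V_B(\beta),\theta\}\le V(\beta+\delta)$ and $\min\{V(\beta),\theta\}\le V_B(\beta+\delta)$.
\end{enumerate}
In particular, $V_B(\beta)\to V(\beta)$ at every continuity point of $V$.
\end{proposition}

The proof is in Appendix~\ref{app:ideal}. In (\ref{eq:V}), the difference of tree lengths is the exponent of the stationary probability of $w$, and $\ell_\beta$ is the exponent of the risk taken there. Trees replace the busy periods of earlier work because, when $\sum_k\alpha_k\Ex\lceil A/R_k\rceil>\beta$, a typical slot cannot empty the system.

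\subsection{The Bound}

Let $\nu_i(t)$ be the empirical distribution of the $m$ link states of user $i$. The user is \emph{typical} in slot $t$ if $\max_s|\nu_i(t)(s)-\pi_{k(i)}(s)|\le n^{-1/8}$, and \emph{atypical} otherwise. A slot is \emph{regular} if
\begin{itemize}
\item[(R1)] fewer than $n^{1/3}$ users are atypical, and
\item[(R2)] any set of at least $n^{1/3}$ users and any set of at least $n^{3/4}$ servers are joined by a peak link.
\end{itemize}

\begin{lemma}\label{lem:reg}
The probability $\epsilon_n$ that a slot is not regular is at most $\exp(-\Omega(n^{13/12}))$.
\end{lemma}

\begin{theorem}\label{thm:ub}
Under Assumptions~\ref{ass:arr} and \ref{ass:ch}, every sequence of policies satisfies
\[
\limsup_{n\to\infty}\frac{-1}{n}\log P_n\le\min\{\gamma I_F,\,V(\gamma+)\}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:ub}. We turn a policy into a plan that copies its allocations and also empties the queues of atypical users. This takes only $o(n)$ more servers. Any packet that the plan leaves is also waiting in the real system, and belongs to a typical user. It therefore becomes late with probability at least about $e^{-mJ_k(c)}$.

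\section{Tracking a Plan on Real Channels}\label{sec:track}

We now go in the other direction, and turn a plan into server assignments. Fix a plan and a capacity $\beta$, which may depend on $n$, with $\beta n\le m-2n^{3/4}$. The \emph{tracker} runs the plan on the real arrivals, and keeps for each user a \emph{shadow queue} fed by those arrivals. Shadow queues are used for bookkeeping and may drop packets. Real packets are never dropped.

A user is \emph{blocked} in a slot if fewer than $n^{3/4}$ of its links have positive rate. It is \emph{endangered} in slot $t$ if it is atypical in slot $t$, or blocked in slot $t-1$ or $t$. In slot $t$ the tracker assigns servers $1,\dots,m-1$ as follows.
\begin{enumerate}
\item \textbf{Rescue.} Each endangered user that is not now blocked gets one free server of positive rate for each packet in its shadow queue.
\item \textbf{Follow the plan.} Each user $i$ that is not endangered gets $u_i(t)$ servers on peak links, one at a time. It takes a free server if it can. Otherwise it makes a \emph{swap}. To do so, pick $\lceil n^{1/3}\rceil$ other users, each of which holds a server from this step on which $i$ has a peak link. Find one of them that has a peak link to a free server, move it there, and give the vacated server to $i$.
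\item \textbf{Update.} Serve the shadow queues, and drop the packets that remain with slack $0$.
\end{enumerate}
The tracker \emph{aborts} the slot if $\sum_iu_i(t)>\beta n$, if a step cannot be carried out, or if more than $Un^{1/3}$ swaps are needed. It then assigns no server and drops all shadow packets. A batch whose size is outside $\A_k$ is dropped on arrival and reported to the plan as a fixed element of $\A_k$. This last rule matters only for throughput.

\begin{lemma}\label{lem:track}
Apart from running the plan, the tracker takes $O(n^2)$ time in every slot. Under Assumptions~\ref{ass:arr} and \ref{ass:ch}, the long-run probability $P_n^{\rm drop}=\avg{\one\{\text{the tracker drops a packet in slot }t\}}$ satisfies
\[
P_n^{\rm drop}\le e^{o(n)}\big(\avg{\varphi_\beta}+e^{-mI_F}\big)+2\epsilon_n,
\]
uniformly in the plan and in $\beta$.
\end{lemma}

The proof is in Appendix~\ref{app:track}. The rescue step ensures that an unblocked user is left waiting only if it is typical. A later outage of that user then has the larger exponent $J_k$, not $\hat J_k$. By (R1), this protection uses a vanishing fraction of the servers.

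\section{Hybrid Policies}\label{sec:hybrid}

It remains to deliver the packets that the tracker drops, and to obtain throughput optimality. For this we keep a \emph{debt} $D_i(t)$ for each user, starting from zero (any initial backlog would be entered as debt). We say that server $j$ \emph{uses MaxWeight} \cite{tassiulas93,andrews04} if it serves a user maximizing $D_i(t)C_{ij}(t)$, with ties broken by index.

\begin{definition}\label{def:hybrid}
The \emph{hybrid policy} of a plan runs the tracker in every slot. Let $v_i(t)$ and $l_i(t)$ be the numbers of packets that the tracker serves and drops from shadow queue $i$.
\begin{enumerate}
\item If $\max_iD_i(t)<n^3$, the slot is \emph{normal}. The tracker's assignment is applied to the real queues, and server $m$ uses MaxWeight. Let $\sigma_i(t)=v_i(t)+C_{im}(t)\one\{\text{server $m$ serves }i\}$.
\item Otherwise all servers use MaxWeight, and $\sigma_i(t)$ is the total rate given to user $i$. The tracker's assignment is applied only to the shadow queues.
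\end{enumerate}
In both cases, $D_i(t+1)=(D_i(t)+v_i(t)-\sigma_i(t))^++l_i(t)$.
\end{definition}

\begin{proposition}\label{pro:hybrid}
Under Assumption~\ref{ass:ch}, the hybrid policy of any finite-memory plan is throughput-optimal for every $n$. If Assumption~\ref{ass:arr} also holds, then $P_n\le O(n)\,P_n^{\rm drop}$ for large $n$.
\end{proposition}

The proof is in Appendix~\ref{app:hybrid}. One reserved server repays debt slowly, but the loss is only a polynomial factor. The switch to MaxWeight does no harm, because its schedule has at least the weight of the normal schedule in every slot. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:arr} and \ref{ass:ch} hold. For every $\gamma>0$ there is a sequence of hybrid policies, each of them throughput-optimal and taking $O(n^2)$ time per slot given a precomputed table, such that
\[
\liminf_{n\to\infty}\frac{-1}{n}\log P_n\ge\min\{\gamma I_F,\,V(\gamma-)\}.
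\]
Consequently, whenever $V$ is continuous at $\gamma$, and hence for all but countably many $\gamma$, the optimal rate-function exists, is attained by these policies, and equals
\begin{equation}\label{eq:main}
I^*=\min\Big\{\gamma\min_k\hat J_k(b_k+1),\ \lim_{B\to\infty}V_B(\gamma)\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $V(\gamma'-)\ge V(\gamma+)$ for $\gamma'>\gamma$, the theorem also gives a guarantee at every exceptional ratio. With any fixed positive fraction of extra servers, a hybrid policy does at least as well as any policy without them.

\section{Explicit Rate-Functions}\label{sec:explicit}

One natural plan needs no table. The \emph{earliest-deadline-first (EDF) plan} cuts a class-$k$ batch of size $a$ into $\lceil a/R_k\rceil$ \emph{units} of at most $R_k$ packets. In each slot it selects up to $N=\lfloor m-2n^{3/4}\rfloor$ waiting units of least slack, and lets $u_i$ be the number selected from user $i$. Units left with slack $0$ are discarded. We call its hybrid policy, with $\beta=N/n$, \textbf{Rescue-EDF}. It uses no transition probabilities, and no channel statistics other than the distributions $\pi_k$.

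Given a function $J$ and a work $\omega_k(a)$ for each class-$k$ batch size, let $\Lambda_k(t,\theta)=\log\Ex\exp(\theta\sum_{\tau=1}^t\omega_k(A_i(\tau)))$ for a class-$k$ user, with $\Lambda_k=0$ for $t\le0$. Define
\begin{equation}\label{eq:F}
\begin{split}
E_{c,t}(\beta)&=\sup_{\theta\ge0}\Big[\theta\beta t-\sum_k\alpha_k\Lambda_k\big(t-(b_k-c)^+,\theta\big)\Big],\\
F(\beta)&=\min_{0\le c\le\bar b}\Big\{\beta J(c)+\inf_{t\ge1}E_{c,t}(\beta)\Big\}.
\end{split}
\end{equation}
Write $F_{\rm low}$ for the choice $J=\min_kJ_k$ and $\omega_k(a)=\lceil a/R_k\rceil$. Write $F_{\rm up}$ for the choice $J=\max_kJ_k$ and $\omega_k(a)=a/R_k$.

\begin{theorem}\label{thm:edf}
Under Assumptions~\ref{ass:arr} and \ref{ass:ch}, every sequence of policies has
\[
\limsup_{n\to\infty}\frac{-1}{n}\log P_n\le\min\{\gamma I_F,F_{\rm up}(\gamma+)\},
\]
and Rescue-EDF has
\[
\liminf_{n\to\infty}\frac{-1}{n}\log P_n\ge\min\{\gamma I_F,F_{\rm low}(\gamma-)\}.
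\]
If all classes have the same $J_k$ and all class-$k$ batch sizes are multiples of $R_k$, then $F_{\rm low}=F_{\rm up}$, and Rescue-EDF is optimal whenever this function is continuous at $\gamma$.
\end{theorem}

For one class with ON-OFF channels, we drop the index $k$ and follow the notation of \cite{sharma11,ji14}:
\[
I_A(t,x)=\sup_{\theta\ge0}[\theta(t+x)-\Lambda(t,\theta)],\qquad I_A(x)=\inf_{t\ge1}I_A(t,x).
\]

\begin{corollary}\label{cor:onoff}
Let Assumptions~\ref{ass:arr} and \ref{ass:ch} hold with $K=1$, $R=1$, $m=n$, and mean arrival rate below $1$. If $I_A$ is right-continuous at $0,1,\dots,b$, then the optimal rate-function for threshold $b$ is
\begin{equation}\label{eq:onoff}
I^*(b)=\min\Big\{\hat J(b+1),\ \min_{0\le c\le b}\{I_A(b-c)+J(c)\}\Big\}.
\end{equation}
A single sequence of throughput-optimal $O(n^2)$ policies attains it for all such $b$. The continuity condition holds if $\Gamma(L,L)>0$ and $L\ge b+2$.
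\end{corollary}

Both results are proved in Appendix~\ref{app:edf}. The continuity condition is that of \cite{sharma11}. For i.i.d.\ channels that are ON with probability $q$, we have $J(c)=\hat J(c)=c\log\frac1{1-q}$, and (\ref{eq:onoff}) is the known formula. With memory, the two exponents appear in different terms, and this is what OPF misses.

Recall from \cite{ji14} that an OPF policy serves, in each slot, the $r$ oldest packets for the largest feasible $r\le n$. Packets of the same age are ordered first by position in their batch and then by user index.

\begin{theorem}\label{thm:opf}
Let $K=1$, $m=n$ and $b=1$. Let the links be two-state ON-OFF Markov chains with all four transition probabilities positive. Let the arrivals be i.i.d.\ over time, with largest value $3$ and mean below $1$. Then every sequence of OPF policies satisfies
\begin{equation}\label{eq:opf}
\limsup_{n\to\infty}\frac{-1}{n}\log P_n\le I_A(0)+\hat J(1).
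\end{equation}
If the channel is not i.i.d.\ over time, there are such arrivals for which $I^*(1)>I_A(0)+\hat J(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:opf}. For a numerical example, let a link go from OFF to ON with probability $0.1$ and from ON to OFF with probability $0.4$. Then $\hat J(1)\approx0.2231$, $J(1)\approx0.2675$ and $\hat J(2)\approx0.3285$. Let a batch have size $3$ with probability $0.2$ and size $0$ otherwise. Then $I_A(0)\approx0.0487$, and taking $\theta=\log1.5$ shows that $I_A(1)\ge0.405$. Hence $I^*(1)\approx0.316$, while OPF attains at most $0.272$.

This channel is positively correlated and has geometric OFF periods. For it, Theorem~1 of \cite{qian16} asserts the bound (\ref{eq:opf}) for \emph{every} policy, so the example disproves that theorem. Its proof assumes without loss of generality that the packet left after a burst belongs to a fixed user, and then uses the stationary outage probability of that user. But the scheduler chooses this user after seeing the channels. The lower bound for OPF in \cite{qian16} is not affected by this objection.

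\section{Conclusion}\label{sec:con}

For independent, observed, multi-rate Markov links and finitely many user classes, we determined the optimal delay rate-function at all but countably many bandwidths. We also showed that it is compatible with throughput optimality and quadratic time per slot. The problem separates into a channel-free plan and a rule that rescues the few users whose channels look unusual.

Some questions remain. At a jump of $V$ we have only two-sided bounds, and $\gamma=1$ can be such a point. In particular, we do not recover the boundary cases that \cite{ji14} settles for i.i.d.\ ON-OFF channels. The table behind (\ref{eq:main}) can be very large, and we do not know whether it can be replaced by a simple rule in general. Our bounds are asymptotic in $n$ and say nothing about prefactors. Correlation across frequencies is also open.

\appendices

\section{Proof of Proposition~\ref{pro:ideal}}\label{app:ideal}

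We say that one queue is a \emph{tail} of another if its list of packet delays is obtained by deleting some of the oldest packets of the other. This relation is preserved when both queues age, discard their packets of slack $0$, or receive the same batch. It is also preserved when the first is offered at least as much service as the second. The empty queue is a tail of every queue, and passing to a tail cannot decrease $\kappa$.

\emph{Step 1: the block system.} Fix $B$ and let $d_k=\lfloor n_k/B\rfloor$. Consider the finite Markov decision process with the states and actions of Section~\ref{sec:ub}, in which each class-$k$ block consists of $d_k$ users and a slot costs $e^{-n\ell_\beta}$. After service, the users change type independently according to $p$. If $N_x$ of them now have type $x$, the next state is $w'_x=\lfloor N_x/d_{k(x)}\rfloor$. The users of type $x$ that do not fit in these blocks are \emph{reset} to the default type, and they fill the missing blocks. At most $|\X|n/B$ users are reset in a slot.

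We claim that, for large $n$, the probability of moving from $z$ to $w'$ is $e^{-nH(z,w')+o(n)}$, and is zero if $H(z,w')=\infty$. Suppose that $d_{k(y)}\psi(y,x)$ is a matrix of integers with the correct row sums. By the method of types \cite[Section 2.1]{dz}, these are the numbers of users moving from $y$ to $x$ with probability
\[
\exp\Big(-\sum_{y,x}d_{k(y)}\psi(y,x)\log\frac{\psi(y,x)}{z_yp(y,x)}+O(\log n)\Big).
\]
There are polynomially many such matrices, and $d_k=n\alpha_k/B+o(n)$. This gives the upper bound. For the lower bound, take a feasible $\psi$ of finite cost in (\ref{eq:H}). By integrality of network flows, $d_k\psi$ can be rounded so that every entry, row sum and column sum moves to its floor or ceiling. Zero entries and row sums are unchanged. Since the upper constraints in (\ref{eq:H}) are strict, for large $n$ column $x$ sums to a number between $d_kw'_x$ and $d_k(w'_x+1)-1$. Continuity of the cost proves the claim.

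Thus, for large $n$, the recurrent classes under a table $f$ are the closed classes $\C$. Let $g_{n,B}(\beta)$ be the least stationary mean cost over all pairs $(f,\C)$. A finite Markov decision process has a deterministic stationary policy that is average-cost optimal from every state \cite[Chapter 9]{puterman}. Hence every non-anticipating control, randomized or not, has average cost at least $g_{n,B}(\beta)$.

The stationary probability of a state $w$ of a finite irreducible chain is proportional to the sum, over spanning trees directed toward $w$, of the product of the transition probabilities on the tree \cite[Chapter 6, Lemma 3.1]{fw}. For $(f,\C)$ it therefore equals $\exp(-n[\T(w)-\min_\C\T]+o(n))$. The numbers of states, trees and tables do not depend on $n$, so
\begin{equation}\label{eq:blocklimit}
\lim_{n\to\infty}\frac{-1}{n}\log g_{n,B}(\beta)=V_B(\beta).
\end{equation}

\emph{Step 2: a coupling.} Regard the users of the block system as \emph{copies} of the first $Bd_k$ users of each class. For $t\ge2$, define a random map $\Phi_{i,t}$ on $\A_{k(i)}$ as follows. Set $\Phi_{i,t}(A_i(t-1))=A_i(t)$, and for every other $a$ draw $\Phi_{i,t}(a)$ independently from $\Gamma_{k(i)}(a,\cdot)$. These maps are independent over $i$ and $t$, and have independent coordinates. A copy whose type records batch size $a$ receives the batch $\Phi_{i,t}(a)$. The block system then has the dynamics of Step 1.

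Under these maps, two trajectories move independently until they meet, and then stay together. The chains are finite, irreducible and aperiodic. So there are $\rho<1$ and $\tau_0$ such that a composition of $\tau\ge\tau_0$ successive maps is non-constant with probability at most $\rho^\tau$.

Call a user \emph{unmatched} in slot $t$ if it has no copy, if its copy is reset in that slot, or if its copy's batch differs from $A_i(t)$. In slot 1, all users count as unmatched. Choose $M_1\ge\max\{\tau_0,2/\log(1/\rho)\}$, and let $\tau=\lceil M_1\sqrt{\theta B}\rceil$ and $\eta=\sqrt{\theta/B}$. For $t>\tau$, a user with a copy is matched if the copy was not reset in the last $\tau$ slots and the composition of its last $\tau$ maps is constant. The probability that more than $\eta n$ of these compositions are non-constant is at most $2^n\rho^{\tau\eta n}\le e^{-n\theta}$. Outside this event, whatever the control, the number of unmatched users is at most
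\begin{equation}\label{eq:unmatched}
KB+\tau|\X|n/B+\eta n\le\big((M_1+1)|\X|+1\big)\eta n+o(n).
\end{equation}

\emph{Step 3: each system can follow the other.} Let $M_0=U((M_1+2)|\X|+1)$ and $\beta'>\beta+M_0\eta$. We show that, for large $n$,
\begin{equation}\label{eq:sim}
g_n(\beta')\le g_{n,B}(\beta)+e^{-n\theta},\qquad g_{n,B}(\beta')\le g_n(\beta)+e^{-n\theta}.
\end{equation}

For the first inequality, run the block system under a table $f$ from a state in a closed class $\C$. In the ideal system, give each matched user the number of servers that its copy gets, and give each unmatched user $U$. By induction, every ideal queue after service is empty or is a tail of its copy's queue. If the block load is at most $\beta$ and (\ref{eq:unmatched}) holds, the plan uses at most $\beta'n$ servers. Thus $\varphi_{\beta'}(t)\le e^{-n\ell_\beta}$ whenever (\ref{eq:unmatched}) holds, the case of load above $\beta$ being trivial. Averaging gives the first inequality.

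For the second, take any plan, and start the block system with all copies reset. A copy that is not reset requests $u_i(t)$ servers if its user is matched, and $U$ otherwise. Reset copies are empty and get none. Within each type, sort the retained copies by request, cut the list into blocks, and give each block its largest request. By telescoping, this rounding adds at most $Ud_k$ servers per type, and hence at most $U|\X|\eta n$ in total. By induction, each copy's queue after service is a tail of its user's queue. As before, $e^{-n\ell_{\beta'}}\le\varphi_\beta(t)$ whenever (\ref{eq:unmatched}) holds. The maps of slot $t+1$ are independent of everything used up to slot $t$, so this control is non-anticipating. Step 1 now gives the second inequality.

\emph{Step 4: conclusion.} Write $e_n(\beta)=\frac{-1}{n}\log g_n(\beta)$. By (\ref{eq:blocklimit}) and (\ref{eq:sim}),
\begin{equation}\label{eq:two}
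\liminf_ne_n(\beta')\ge\min\{V_B(\beta),\theta\},\qquad V_B(\beta')\ge\min\{\limsup_ne_n(\beta),\theta\}.
\end{equation}
For fixed $\beta<\beta'$, let $B\to\infty$ and then $\theta\to\infty$. This gives $\liminf_ne_n(\beta')\ge V(\beta)$ and $\limsup_ne_n(\beta)\le V(\beta')$, which prove (\ref{eq:ideal}). Statement 2) follows from (\ref{eq:ideal}) and (\ref{eq:two}), used with a gap slightly smaller than $\delta$.

For statement 1), use the first plan of Step 3 with a pair $(f,\C)$ that attains $V_B(\beta)$. Its memory consists of the types of the copies and the latest real batches. It needs only the one value of $\Phi_{i,t}$ that each copy uses, and it groups the copies by type in $O(n)$ time.

\section{Proofs of Lemma~\ref{lem:reg} and Theorem~\ref{thm:ub}}\label{app:ub}

In a fixed slot the link states are independent with laws $\pi_k$. By Hoeffding's inequality, each user is atypical with probability $\exp(-\Omega(n^{3/4}))$, independently of the others. So (R1) fails with probability at most $2^n\exp(-\Omega(n^{3/4}n^{1/3}))$. Each link is a peak link with probability at least some $q_*>0$. So (R2) fails with probability at most $2^{n+m}(1-q_*)^{n^{13/12}}$. This proves the lemma.

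We turn to the theorem. A fixed class-$k$ user receives a packet in slot $t$ with a constant positive probability. Independently, all its links are OFF in slots $t,\dots,t+b_k$ with probability $e^{-m\hat J_k(b_k+1)}$. Together these events cause a violation in slot $t+b_k+1$. This gives the bound $\gamma I_F$.

Now fix $\beta>\gamma$ and a policy. Define a plan by setting $u_i(t)=U$ if user $i$ is atypical, and otherwise letting $u_i(t)$ be the number of servers that the policy gives it, capped at $U$. The seed consists of the link processes and the policy's random choices. Each ideal queue is a tail of the real one, because a real server removes at most $R_k$ packets. For large $n$, in a regular slot we have $\sum_iu_i(t)\le m+Un^{1/3}\le\beta n$.

Condition on the history up to slot $t$, and suppose that $\kappa(t)<\infty$. Choose a packet that attains $\kappa(t)$, with user $i$, class $k$ and slack $c$. Then $i$ is typical, and the packet is also in the real queue. All links of $i$ are OFF in the next $c$ slots with conditional probability
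\[
\prod_{j}h_{k,c}(X_{ij}(t))=e^{-mJ_k(c)+o(n)}\ge e^{-n\beta\kappa(t)-o(n)}.
\]
In that case there is a violation in slot $t+c+1$. Hence $\Ex\varphi_\beta(t)$ is at most $\epsilon_n$ plus $e^{o(n)}$ times the sum of the violation probabilities in slots $t+1,\dots,t+\bar b+1$. Averaging over $t$, we obtain
\begin{equation}\label{eq:converse}
g_n(\beta)\le e^{o(n)}P_n+\epsilon_n\qquad\text{for every }\beta>\gamma.
\end{equation}
If $V(\gamma+)=\infty$, there is nothing more to prove. Otherwise $V(\beta+)<\infty$ for $\beta$ close to $\gamma$, so $\epsilon_n$ is negligible compared with $g_n(\beta)$ by (\ref{eq:ideal}). Thus $\limsup_n\frac{-1}{n}\log P_n\le V(\beta+)$, and we let $\beta\downarrow\gamma$.

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

\emph{Complexity.} Classifying the users and running Step 1 take $O(nm)$ time. Step 2 handles at most $m$ requests, with one scan of the servers for each. A swap takes $O(n^{1/3}m)$ time, and at most $Un^{1/3}$ swaps are made. The total is $O(n^2+Un^{5/3})$.

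\emph{Aborts.} Let $n$ be large. A typical user has $\Omega(n)$ peak links, so every blocked user is atypical. Suppose that slots $t-1$ and $t$ are regular and $\sum_iu_i(t)\le\beta n$. We show that slot $t$ is not aborted.

Fewer than $2n^{1/3}$ users are endangered, so Step 1 needs fewer than $2Un^{1/3}$ servers. Each user in that step has at least $n^{3/4}-1$ usable servers, so the step succeeds. Throughout Step 2, at least $m-1-2Un^{1/3}-\beta n\ge n^{3/4}$ servers are free. If user $i$ needs a swap, its $\Omega(n)$ peak servers among the first $m-1$ are all taken. No user holds more than $U$ servers, so $\Omega(n)$ other users from Step 2 hold one of them. By (R2), any $\lceil n^{1/3}\rceil$ of these users include one with a peak link to a free server. Thus the swap succeeds.

The set of free servers only shrinks. Hence a user that has needed a swap has no peak link to any later free set. By (R2), there are fewer than $n^{1/3}$ such users, and so fewer than $Un^{1/3}$ swaps. We conclude that slot $t$ is aborted with probability at most $2\epsilon_n+\Ex\varphi_\beta(t)$.

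\emph{An invariant.} If user $i$ is not blocked in slot $t$, then after service its shadow queue is a tail of its ideal queue, and is empty if $i$ is atypical. Indeed, the shadow queue is emptied if the slot is aborted or $i$ is endangered. Otherwise $i$ was not blocked in slot $t-1$, so by induction the tail relation held then. Both queues have since received the same batch and the same offered service $u_i(t)R_k$.

\emph{Runs of blocked slots.} Let $\zeta=\lceil(\bar b+1)n^{3/4}\rceil$. If a user is blocked in $c\le\bar b+1$ successive slots, then all its links outside some set of size $\zeta$ are OFF throughout. There are at most $m^\zeta=e^{o(n)}$ such sets. For a given class-$k$ user, the probability of the run is therefore at most
\begin{equation}\label{eq:ann}
m^\zeta e^{-(m-\zeta)\hat J_k(c)}\le e^{o(n)}e^{-m\hat J_k(c)}.
\end{equation}
Now condition on the history up to the slot before the run, and suppose that the user is typical in that slot. The conditional probability of the run is at most
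\begin{equation}\label{eq:que}
e^{o(n)}e^{-mJ_k(c)}.
\end{equation}
To see this, suppose first that $J_k(c)<\infty$. The product of $h_{k,c}$ over all links is then $e^{-mJ_k(c)+o(n)}$, and omitting $\zeta$ factors changes it by $e^{o(n)}$. If $J_k(c)=\infty$, a typical user has more than $\zeta$ links in a state with $h_{k,c}=0$, so the probability is zero.

\emph{Drops.} Suppose that slot $t$ is not aborted and that a packet of a class-$k$ user $i$ is dropped in it. The packet arrived in slot $t-b_k$. One possibility is that $i$ was blocked in all the slots $t-b_k,\dots,t$, which is covered by (\ref{eq:ann}).

Otherwise, let $t-c$ be the last of these slots in which $i$ was not blocked. The packet remained after that slot with slack $c$. By the invariant, $i$ was then typical and $\kappa(t-c)\le J_k(c)$. Given any such history, (\ref{eq:que}) bounds the probability that $i$ is blocked in the next $c$ slots by
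\[
e^{o(n)}e^{-m\kappa(t-c)}\le e^{o(n)}\varphi_\beta(t-c),
\]
where we used $m\ge\beta n$. Summing over $i$ and $c$, adding the probability of an abort, and averaging over $t$ proves the lemma.

\section{Proof of Proposition~\ref{pro:hybrid}}\label{app:hybrid}

Let $Q_i(t)$ and $\hat Q_i(t)$ be the lengths of the real and shadow queues before the arrivals of slot $t$. The real queue is offered service at least $\sigma_i(t)$, and $\hat Q_i(t)+A_i(t)=\hat Q_i(t+1)+v_i(t)+l_i(t)$. It follows by induction that
\begin{equation}\label{eq:QD}
Q_i(t)\le D_i(t)+\hat Q_i(t)\le D_i(t)+U.
\end{equation}
Below, $\|\cdot\|$ is the Euclidean norm and $R=\max_kR_k$.

\emph{Delay.} Under Assumption~\ref{ass:arr}, both queues consist of the user's most recent packets. If $D(t)=0$, then by (\ref{eq:QD}) every real packet is a shadow packet, and there is no violation in slot $t$. It is therefore enough to bound $\avg{\one\{D\ne0\}}$.

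Fix a slot, and put $G=\max_iD_iC_{im}$ and $\tilde D=(D+v-\sigma)^+$. In a normal slot, $\tilde D\le D$. If also $G>0$, then a debt of size at least $G/R$ falls by at least one. Hence $\|\tilde D\|^2\le\|D\|^2-G/R$. In any other slot, comparison with the tracker's assignment of the first $m-1$ servers gives
\[
\sum_iD_i\sigma_i=\sum_j\max_iD_iC_{ij}\ge\sum_iD_iv_i+G.
\]
Then $\|\tilde D\|^2\le\|D\|^2-2G+O(n^2)$, while $\|D\|\ge n^3$.

Let $Y=G/\|D\|$, with $Y=0$ when $D=0$. Using $\sqrt x-\sqrt y\le(x-y)/(2\sqrt y)$ and $l_i\le U$, we get in all cases
\begin{equation}\label{eq:drift}
\|D(t+1)\|\le\|D(t)\|-\frac{Y(t)}{2R}+O(1/n)\one\{D(t)\ne0\}+U\sqrt n\,\one\{\text{drop in slot }t\}.
\end{equation}

By irreducibility, there are constants $T_0$ and $q_0>0$ such that, from any state, a link has positive rate in one of the next $T_0$ slots with probability at least $q_0$. Condition on the history before slot $t$, suppose that $D(t)\ne0$, and let user $i$ have the largest debt $\Delta\ge1$. With probability at least $q_0$, there is a first slot $t'\in[t,t+T_0)$ with $C_{im}(t')>0$.

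Each debt grows by at most $U$ per slot, so $\|D(t')\|\le\sqrt n(\Delta+T_0U)$. If $\Delta<n^3-T_0U$, all the slots in between are normal, and $D_i(t')\ge\Delta$. Otherwise $D_i(t')\ge\Delta-T_0Rm\ge\Delta/2$ for large $n$. In either case $Y(t')\ge1/(2(1+T_0U)\sqrt n)$. Therefore
\[
\sum_{t'=t}^{t+T_0-1}\Ex Y(t')\ge\Omega(n^{-1/2})\,\Prob(D(t)\ne0).
\]
Take expectations in (\ref{eq:drift}), sum over $t\le T$, divide by $T$, and let $T\to\infty$. Since $\|D\|\ge0$, we obtain
\[
\big(\Omega(n^{-1/2})-O(1/n)\big)\avg{\one\{D\ne0\}}\le U\sqrt n\,P_n^{\rm drop}.
\]
This proves the delay bound.

\emph{Throughput.} Fix $n$ and $m$, and let the arrival rate vector $\lambda$ be strictly inside $\Lambda^*$. Then there is an $\varepsilon>0$ such that, in stationarity,
\[
\Ex\sum_j\max_i\xi_iC_{ij}\ge\sum_i\xi_i(\lambda_i+\varepsilon)\qquad\text{for all }\xi\ge0.
\]
Consider $T$ slots starting from a state with debt vector $D$, where $\max_iD_i\ge n^3+TRm$. All servers use MaxWeight throughout. The debts have bounded increments, and the total of $v_i+l_i$ over these slots exceeds the arrivals of user $i$ by at most $U$. The arrival and link chains converge to stationarity uniformly in their initial states. Expanding squares therefore gives
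\[
\Ex\|D(t+T)\|^2-\|D\|^2\le2\sum_iD_i\big(U+\lambda_iT-(\lambda_i+\varepsilon)T+o(T)\big)+M_T,
\]
where $M_T$ and the $o(T)$ term are uniform in the state. For a large fixed $T$, this is at most $-1$ whenever $\|D\|$ is large enough. Only finitely many states have bounded debt, by (\ref{eq:QD}) and the finite memory of the plan and the tracker. Foster's criterion gives stability.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\beta<\beta'<\gamma$ and $\theta\ge1$, and let $B$ satisfy $M_0\sqrt{\theta/B}<\beta'-\beta$. Use the plan of Proposition~\ref{pro:ideal}, and run its tracker with capacity $\beta'$. By Lemmas~\ref{lem:reg} and \ref{lem:track} and Proposition~\ref{pro:hybrid}, the hybrid policy satisfies
\[
\liminf_{n\to\infty}\frac{-1}{n}\log P_n\ge\min\{\gamma I_F,V_B(\beta),\theta\}.
\]
By the definition of $V$, there is a sequence of parameter choices, indexed by $r$, along which the right side has lower limit at least $\min\{\gamma I_F,V(\gamma-)\}$.

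Choose increasing numbers $N_r$ such that, for all $n\ge N_r$, the $r$-th policy meets its bound to within $1/r$ and its table can be read in at most $n$ steps. Use that policy for $N_r\le n<N_{r+1}$, and use the hybrid policy of the plan $u\equiv0$ for $n<N_1$. Each of these policies is throughput-optimal. The plan, the tracker and MaxWeight together take $O(n^2)$ time per slot, with a constant independent of $r$. This proves the first claim. The second follows from Theorem~\ref{thm:ub} and Proposition~\ref{pro:ideal}.

\section{Proofs of Theorem~\ref{thm:edf} and Corollary~\ref{cor:onoff}}\label{app:edf}

For a window of $t$ slots ending in slot $t_0$, let $Z_{c,t}$ be the total work of the batches that arrive in it and have slack at most $c$ in slot $t_0$, counting negative slack. Class $k$ contributes its arrivals in the first $t-(b_k-c)^+$ slots of the window.

\emph{Upper bound.} Use the data of $F_{\rm up}$, and let $\gamma<\beta<\beta'$. Suppose that $Z_{c,t}>\beta nt$. Under any plan, one of three things happens in the window. Some slot uses more than $\beta n$ servers, or a packet is discarded, or a packet of slack at most $c$ remains after the last slot. In each case the total cost of the window is at least $e^{-n\beta J(c)}$.

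The G\"artner--Ellis lower bound \cite[Theorem 2.3.6]{dz} applies to $Z_{c,t}/n$, whose limiting cumulant-generating function is finite and smooth. It gives $\Prob(Z_{c,t}>\beta nt)\ge e^{-nE_{c,t}(\beta')-o(n)}$. Hence $\limsup_n\frac{-1}{n}\log g_n(\beta)\le F_{\rm up}(\beta')$. Apply (\ref{eq:converse}) and let $\beta'\downarrow\gamma$.

\emph{Lower bound.} Use the data of $F_{\rm low}$, and fix $\beta<\gamma$. Under the EDF plan, each ideal queue is a tail of the list of packets in that user's waiting units. Let $\mathcal E_c$ be the event that a unit of slack at most $c$ remains after service in slot $t_0$. The plan never uses more than $N$ servers, so
\[
\Ex\varphi_{N/n}(t_0)\le\sum_{c=0}^{\bar b}e^{-NJ(c)}\Prob(\mathcal E_c).
\]
Call a unit urgent if its slack in slot $t_0$ is at most $c$. On $\mathcal E_c$, let $t_0-t\ge0$ be the last slot after whose service no urgent unit was waiting. In each of the next $t$ slots the plan served $N$ urgent units, all of which arrived in the window. Therefore
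\begin{equation}\label{eq:busy}
\Prob(\mathcal E_c)\le\sum_{t\ge1}\Prob(Z_{c,t}>Nt).
\end{equation}
For some $\varepsilon>0$ and all large $n$, we have $N\ge(1+\varepsilon)\beta n$ and $n_k\le(1+\varepsilon)\alpha_kn$. Since $\Lambda_k\ge0$, the Chernoff bound shows that every term in (\ref{eq:busy}) is at most $e^{-nE_{c,t}(\beta)}$.

It remains to control large $t$. Let $\bar\rho=\sum_k\alpha_k\Ex\,\omega_k(A)$. If $\bar\rho>\beta$, then $E_{0,t}(\beta)=0$ for large $t$, so $F_{\rm low}(\beta)=0$ and there is nothing to prove. Otherwise $\bar\rho<\gamma$. By the Perron--Frobenius theorem, $\Lambda_k(t,\theta)\le t\Lambda_k^\infty(\theta)+O(1)$ for each fixed $\theta$, where $\Lambda_k^\infty(0)=0$ and its derivative at $0$ is the mean work \cite[Section 3.1]{dz}. The Chernoff bound with one small $\theta>0$ then bounds the terms by $e^{-n(M_2t-M_3)}$, with $M_2>0$. So the terms beyond a large fixed $t$ have as large an exponent as we wish.

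It follows that $\liminf_n\frac{-1}{n}\log\avg{\varphi_{N/n}}\ge F_{\rm low}(\beta)$. Apply Lemma~\ref{lem:track} and Proposition~\ref{pro:hybrid}, and let $\beta\uparrow\gamma$. This proves the theorem.

\emph{The formula (\ref{eq:onoff}).} Let $\Lambda_t^*(y)=\sup_{\theta\ge0}[\theta y-\Lambda(t,\theta)]$, which is non-decreasing and left-continuous in $y$. After shifting $t$, (\ref{eq:F}) becomes
\[
F(\beta)=\min_{0\le c\le b}\Big\{\beta J(c)+\inf_{t\ge1}\Lambda_t^*\big(\beta(t+b-c)\big)\Big\}.
\]
As $\beta\downarrow1$, the inner infimum tends to $I_A((b-c)+)$, because two infima can be exchanged. For $\beta$ near $1$, the terms grow at least linearly in $t$, since the mean arrival rate is below $1$. So only finitely many $t$ can lie below any given level, and left-continuity shows that the infimum tends to $I_A(b-c)$ as $\beta\uparrow1$. Under the stated condition, $F$ is thus continuous at $1$, and (\ref{eq:onoff}) follows.

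If $\Gamma(L,L)>0$, then $\Lambda_t^*$ is finite and convex, hence continuous, below $Lt$. If also $L\ge b+2$, then $t+x<Lt$ for all $t\ge1$ and $x\le b$. This gives the continuity condition.

\emph{One policy for all thresholds.} With one class, the EDF plan serves oldest first. Build the policy for a threshold $\bar b$, and let $b\le\bar b$. Let $\mathcal O_b(t)$ be the event that a shadow packet of delay $b$ remains after service in slot $t$. A violation of threshold $b$ requires $D\ne0$, or $\mathcal O_b$ in one of the last $\bar b+1$ slots. A drop requires an abort, or $\mathcal O_b$ in one of the last $\bar b+1$ slots. The EDF plan never exceeds its capacity, so aborts have probability at most $2\epsilon_n$. By Appendix~\ref{app:hybrid}, the violation probability for $b$ is at most $O(n)(\avg{\one_{\mathcal O_b}}+\epsilon_n)$.

The last step of Appendix~\ref{app:track}, applied to a packet of delay $b$, gives
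\[
\avg{\one_{\mathcal O_b}}\le e^{o(n)}\Big(e^{-n\hat J(b+1)}+\sum_{c=0}^be^{-nJ(c)}\avg{\one\{\text{the plan leaves a packet of delay }b-c\}}\Big).
\]
The argument for (\ref{eq:busy}) does not depend on when packets are discarded. It shows that the last average has exponent at least $I_A(b-c)$. So this policy attains at least the right side of (\ref{eq:onoff}) for every $b\le\bar b$. Finally, let $\bar b$ grow slowly with $n$, as in Appendix~\ref{app:main}, keeping $U\le n^{1/3}$ so that the complexity remains $O(n^2)$.

\section{Proof of Theorem~\ref{thm:opf}}\label{app:opf}

Let $\mathcal E_t$ be the event that more than $n$ packets arrive in slot $t$, that $A_n(t)=3$, and that all links of user $n$ are OFF in slot $t+1$. For i.i.d.\ arrivals, $I_A(0)=I_A(1,0)$. By Cram\'er's theorem and independence,
\[
\Prob(\mathcal E_t)\ge e^{-n(I_A(0)+\hat J(1))-o(n)}.
\]
On $\mathcal E_t$, the third new packet of user $n$ is last in the OPF order, so it is not among the $n$ oldest packets.

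Condition on $\mathcal E_t$, on the history before slot $t$, and on the arrivals in slot $t$. Suppose that there is no violation in slot $t$. The $n$ oldest packets are then determined, and no user owns more than $6$ of them. The link states in slot $t$ are conditionally independent. Each is ON with probability at least some constant $q_1>0$. For the links of user $n$, this follows from Bayes' rule, since all transition probabilities are positive.

If these packets cannot be matched to the $n$ servers, Hall's theorem gives $a\ge1$ packets and $a'\ge1$ servers, with $a+a'=n+1$, that have no ON link between them. Let $r=\min\{a,a'\}$. There are at most $n^{2r}$ choices of the two sets, and each requires at least $aa'/6\ge nr/12$ links to be OFF. The probability of failure is therefore at most $2\sum_{r\ge1}(n^2(1-q_1)^{n/12})^r$, which is below $1/2$ for large $n$.

When the matching exists, OPF spends all $n$ servers on the $n$ oldest packets. The last packet of user $n$ is then served in neither slot $t$ nor slot $t+1$. Hence
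\[
\Prob(\text{violation in slot }t+2)\ge\tfrac12\big[\Prob(\mathcal E_t)-\Prob(\text{violation in slot }t)\big].
\]
Averaging gives $P_n\ge\Prob(\mathcal E_1)/3$, which proves (\ref{eq:opf}).

Now suppose that the channel is not i.i.d.\ over time. Then $h_1$ is not constant, so $J(1)>\hat J(1)$ by strict concavity of the logarithm. Also $\hat J(2)>\hat J(1)$, because an OFF link can turn ON. For $0<\delta\le1/8$, let a batch have size $0$, $3$ or $1$ with probabilities $\delta$, $\delta^2$ and $1-\delta-\delta^2$. The mean is below $1$, and
\[
I_A(0)\le-\log(1-\delta-\delta^2)\to0\qquad\text{as }\delta\to0.
\]
For $\theta=\frac12\log\frac1{2\delta}$ we have $\Ex e^{\theta(A-1)}\le1$, so $I_A(1)\ge\theta\to\infty$. Corollary~\ref{cor:onoff} applies with $L=3$ and $b=1$. For small $\delta$ it gives
\[
I^*(1)=\min\{\hat J(2),\,I_A(1),\,I_A(0)+J(1)\}>I_A(0)+\hat J(1).
\]
This completes the proof.

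\end{document}
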